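# The Estimation–Regret Frontier Under Network Interference Is Determined by the Missing Mass of the Exposure Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online experiment under network interference, the designer picks one of $M$ exposure arms, a compatible treatment assignment is drawn from a known rule, and $N$ units respond. Zhang and Wang (2024) placed the minimax product of estimation error and root regret between $\Omega(\sqrt{M/N})$ and $\tilde O(\sqrt M)$, treating $N$ as a constant. We determine the whole Pareto frontier, up to universal constants, for every population size, exposure mapping and sampling rule. It is governed by the missing mass, the probability of the assignments not yet drawn. Under uniform sampling we also determine the minimax product. It is of order $\sqrt M$ when exposure classes are large, which raises the known lower bound by a factor $\sqrt N$. It is of order $\sqrt{M/N}$ when they are small, and there our algorithm improves on `UCB-TSN` by a factor $\sqrt N$.

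## 1 Introduction

Under network interference, a unit's outcome may depend on the treatments of all other units. Exposure mappings (Aronow and Samii, 2017) make such experiments manageable by grouping assignments into classes. When the experiment runs over many rounds, estimating average treatment effects (ATEs) requires playing inferior classes, and this incurs regret.

Zhang and Wang (2024) formalized this conflict in the `MAB-N` model. With $M$ exposure arms, their main theorem bounds the worst-case product $\sqrt{\text{regret}}\times\text{error}$ below by order $\sqrt M$, and their algorithm `UCB-TSN` attains $\tilde O(\sqrt M)$. The lower bound suppresses the number of units $N$, and its proof ends with $\sqrt{M/N}$. They match this, up to logarithms, when every class consists of a single assignment. For exposure mappings that do merge assignments, a gap of $\sqrt N$ remains.

Neither end of the gap is correct in general. Reward noise averages out over the units. The noise from drawing an assignment within a class need not, because it can move all outcomes together. However, the designer sees the assignment and knows its probability, so this second noise can be removed on the part of the class already visited. Our contributions are the following.

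- We determine the Pareto frontier of `MAB-N`, including the minimax regret and the smallest attainable error, for every exposure mapping and sampling rule. The bounds match up to universal constant factors in regret, accuracy and horizon, with no logarithmic loss.
- For uniform sampling with arbitrary class sizes, we determine the minimax product in the main theorem of Zhang and Wang. Both $\sqrt M$ and $\sqrt{M/N}$ occur.
- We give an algorithm, `MM-TSN`, that attains the frontier. The frontier is not a level curve of the product: along one stretch, the error falls by a factor $\sqrt N$ while the regret grows by only $O(\log 2N)$.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the lower bounds and the frontier, and Section 5 presents the algorithm. Section 6 gives closed forms and Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

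Our results draw on two lines of research.

The first concerns the trade-off between regret and estimation, studied by Erraqabi et al. (2017) and put in minimax form by Simchi-Levi and Wang (2023). The closest work is Zhang and Wang (2024), whose model and two-stage architecture we use. Wang et al. (2025) give a design-based version, again with a lower bound that suppresses $N$. Xie, Cao and Xu (2026) treat combinatorial bandits. Wang and Zhang (2026) obtain a frontier for KL-regularized bandits up to logarithmic factors. Agarwal et al. (2024) and Jamshidi, Shahverdikondori and Kiyavash (2025) study regret alone, under neighborhood interference and with direct control of the assignment.

The second concerns observed intermediate variables with a known law. The drawn assignment is a post-action context in the sense of Shahverdikondori et al. (2025), who show that ignoring it is suboptimal for fixed-confidence best-arm identification. Chen and Ghahramani (2016) study identification when arms are finite populations. Li, Munos and Szepesvári (2015) and Ma et al. (2022) quantify the cost of unobserved actions in off-policy evaluation. Their bounds concern a fixed sample from one policy, whereas ours concern adaptive allocation and its regret.

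Several of our tools are standard. Missing mass goes back to Good (1953). Our estimator is a sample-split doubly robust estimator (Dudík, Langford and Li, 2011). Our confidence schedule follows the idea of Audibert and Bubeck (2009) and Auer and Ortner (2010). The regret lower bound adapts the change of measure of Lai and Robbins (1985).

## 3 Framework

**The `MAB-N` model.** There are $N$ units and a set $\mathcal U_{\mathcal E}$ of $M$ exposure arms. Arm $S$ has a finite class $\mathbb A_S$, the assignments that the exposure mapping sends to $S$. Distinct classes are disjoint. A known sampling rule gives probabilities $p_A>0$ that sum to one on each class. The default is *uniform sampling*, $p_A=1/L_S$ with $L_S=|\mathbb A_S|$.

In round $t\le T$ the learner picks $S_t$, and $A_t$ is drawn from $\mathbb A_{S_t}$ by this rule. The learner observes $A_t$ and the rewards $r_{i,t}=Y_i(A_t)+\eta_{i,t}$ of all units. The potential outcomes $Y_i(A)\in[0,1]$ are arbitrary. The noises are independent, centered and 1-sub-Gaussian. An instance $\nu$ specifies the outcomes and the noise law. Put

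$$y(A)=\frac1N\sum_iY_i(A),\qquad \bar r_t=\frac1N\sum_ir_{i,t},\qquad \mu_S=\sum_{A\in\mathbb A_S}p_Ay(A).$$

**Additional notation.** Let $\mu^*=\max_S\mu_S$ and $\Delta_S=\mu^*-\mu_S$. Let $\mathcal N_S$ be the number of pulls of $S$. The symbols $\wedge,\vee$ denote minimum and maximum. The constants $c,C>0$, and those hidden in $\lesssim,\gtrsim,\asymp$, are universal.

### 3.1 Motivation: the cost of unseen assignments

Suppose that after $n$ pulls of an arm, the unseen assignments have total probability $U$. Ignoring them costs at most $U$. Estimating their contribution from $n$ further pulls costs at most $\sqrt{U/n}$. Accuracy $x$ is therefore available once $U\le x\vee nx^2$.

The next definition truncates large probabilities and adds a confidence parameter. For $x\in(0,1]$ and $\ell\ge1$, let

$$\phi_S(n,x)=\sum_{A\in\mathbb A_S}\Big(1\wedge\frac{p_A}x\Big)(1-p_A)^n,\qquad 
\kappa_S(x,\ell)=\min\Big\{n\in\mathbb N^+:\ \phi_S(n,x)\le\frac14\Big(1\vee\frac{nx}\ell\Big)\Big\}.$$

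Three quantities describe the frontier:

$$H(\epsilon)=\frac M{N\epsilon^2}+\sum_S\kappa_S(\epsilon,1),\qquad W(\epsilon)=\min\Big\{n\in\mathbb N^+:\ \max_Ap_A(1-p_A)^n\le\epsilon\Big\},$$

$$\rho_T=\sqrt{\frac{MT}N}+\inf_{J\ge0}\Big\{T2^{-J}+\sum_SF_S(J)\Big\},\qquad F_S(J)=\max_{0\le j\le J}2^{-j}\kappa_S(2^{-j},1+J-j).$$

Here $j,J$ are integers, and the maximum over $A$ covers all classes. We will see that $H(\epsilon)$ is the regret cost of accuracy $\epsilon$ and that $\rho_T$ is the minimax regret. The waiting time $W(\epsilon)\le\lceil1/\epsilon\rceil$ affects only feasibility. None of the three depends on the instance.

### 3.2 Goal: estimation–regret trade-off

A design is a policy together with ATE estimates $\hat\Delta^{S,S'}$. Its regret and error are

$$\mathcal R_\nu=\sum_S\Delta_S\,\mathbb E_\nu\mathcal N_S,\qquad e_\nu=\max_{S,S'}\mathbb E_\nu\big|\hat\Delta^{S,S'}-(\mu_S-\mu_{S'})\big|.$$

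Write $\bar{\mathcal R}=\sup_\nu\mathcal R_\nu$ and $\bar e=\sup_\nu e_\nu$. With infima over designs, the Pareto frontier and the minimax product are

$$\mathcal R^*(\epsilon)=\inf\{\bar{\mathcal R}:\bar e\le\epsilon\},\qquad V_T=\inf\ \sup_\nu\sqrt{\mathcal R_\nu}\,e_\nu .$$

We set $\mathcal R^*(\epsilon)=\infty$ if no design has $\bar e\le\epsilon$.

## 4 Pareto-optimality

Throughout we impose the condition used by Zhang and Wang.

**Condition 1.** $2\le M\le T$.

**Theorem 1 (Lower bound).** For every sampling rule and every design:

(i) $\bar{\mathcal R}\ge c\rho_T$.

(ii) If $\epsilon\in(0,1]$ and $\bar e\le2^{-16}\epsilon$, then $\bar{\mathcal R}\ge cH(\epsilon)$ and $T\ge c\,(H(\epsilon)+W(\epsilon))$.

**The challenge of the proof.** Shifting all outcomes of a class by the same amount yields only the term $M/(N\epsilon^2)$, since all $N$ units report the shift. A stronger bound must hide the change among unseen assignments. It must also hold against a learner that decides when to stop from the assignments it has seen.

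**The sketch of the proof.** We put independent random signs on the likely assignments. We group the unlikely ones into bins and compare two random sign patterns with slightly different totals. The resulting priors force pulls of all inferior arms at once. Appendix A gives the details.

Theorem 1, together with Theorems 4 and 5 below, gives the frontier.

**Theorem 2 (Pareto frontier).** For every sampling rule, the minimax regret is $\asymp\rho_T$. For every $\epsilon\in(0,1]$,

$$\mathcal R^*(c\epsilon)\ge c\,\big(H(\epsilon)+\rho_T\big),$$

and $\mathcal R^*(c\epsilon)=\infty$ if $T<c\,(H(\epsilon)+W(\epsilon))$. Conversely, if $T\ge16(H(\epsilon)+W(\epsilon))$, then

$$\mathcal R^*(4\epsilon)\le C\big(H(\epsilon)+\rho_T\big).$$

The product $V_T$ needs a separate argument, because regret and error must be large on the *same* instance. Let $\epsilon^*(t)=\inf\{\epsilon\in(0,1]:H(\epsilon)+W(\epsilon)\le t\}$, with value $1$ if the set is empty.

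**Theorem 3 (Minimax product).** For every sampling rule, $c\sqrt{M/N}\le V_T\le C\sqrt M$. Under uniform sampling with arbitrary class sizes,

$$c\sqrt T\,\epsilon^*(CT)\le V_T\le4\sqrt T\,\epsilon^*(T/16).\tag{1}$$

In particular, under uniform sampling:

(a) if $\min_SL_S\ge CT/M$, then $V_T\asymp\sqrt M$;

(b) if $T\ge C\log(2N)\sum_SL_S$, then $V_T\asymp\sqrt{M/N}$.

The bound $c\sqrt{M/N}$ is that of Zhang and Wang. We include a proof for completeness.

Case (a) arises from the majority exposure in their Example (iv). Take two treatments and $Q/2$ disjoint copies of the complete bipartite graph $K_{b,b}$ with $b$ odd. Let each side be a cluster, and let a unit's exposure be the majority treatment of its neighbors. Then $M=2^Q$ and $L_S=2^{N-Q}$. Hence $V_T\asymp\sqrt M$ for all $M\le T\le c2^N$, and a large population brings no gain.

## 5 Algorithm

Our algorithm `MM-TSN` (Missing Mass, Two Stages, Network) first estimates the ATEs and then minimizes regret. Both phases use the following estimator.

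**`Correct`$(S,m)$.** Given earlier pulls of $S$, let $\hat y(A)$ be the first average reward recorded at $A$, or $0$ if $A$ is unseen. Let $U$ be the total probability of the unseen assignments. Freeze $\hat y$ and $U$, pull $S$ another $m$ times, and return

$$\hat\mu=\sum_{A\in\mathbb A_S}p_A\hat y(A)+\frac1m\sum_t\big(\bar r_t-\hat y(A_t)\big).$$

The last sum runs over the new pulls. Let $\hat p$ be the empirical distribution of their assignments.

**Phase (i), with accuracy $\epsilon$.** Put $k_S=\kappa_S(\epsilon,1)$. Call $A\in\mathbb A_S$ *critical* if $k_S\epsilon\le1$ and $p_A>\epsilon$. List the critical assignments of all arms in order of decreasing $p_A$.

1. Pull each arm $S$ exactly $2k_S$ times.
2. Repeatedly pull the arm of the first unseen assignment on the list. Stop when none is left, or after $\lfloor T/2\rfloor$ pulls.
3. For each $S$, obtain $\hat\mu_S$ from `Correct`$(S,k_S+\lceil1/(N\epsilon^2)\rceil)$. Output $\hat\Delta^{S,S'}=\hat\mu_S-\hat\mu_{S'}$.

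**Phase (ii).** Let $J\ge0$ minimize $T2^{-J}+2^JM/N+\sum_SF_S(J)$. Levels $j=0,1,\dots$ have parameters

$$x_j=2^{-(j\wedge J)},\qquad \ell_j=1+|j-J|.$$

Every arm starts with index $+\infty$. Until time runs out, choose an arm $S$ of largest index and run its next level. A level with parameters $(x,\ell)$ uses only its own data:

1. Pull $S$ exactly $2k$ times, where $k=\kappa_S(x,\ell)$.
2. Run `Correct`$(S,m)$ with $m=k+\lceil\ell/(Nx^2)\rceil$.
3. If $U\le x\vee(kx^2/\ell)$ and $\|\hat p-p\|_2^2\le16/m$, set the index of $S$ to $\hat\mu+8x$. Otherwise set it to $+\infty$.

**Theorem 4 (ATE estimation upper bound).** If $T\ge16(H(\epsilon)+W(\epsilon))$, phase (i) ends before round $T$, has expected length at most $5H(\epsilon)$, and gives $\bar e\le4\epsilon$.

**Theorem 5 (Regret upper bound).** On every instance, phase (ii) has regret at most $C\rho_T$ over $T$ rounds. Hence, under the condition of Theorem 4, `MM-TSN` has $\bar{\mathcal R}\le5H(\epsilon)+C\rho_T$.

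**Comparison with the baseline algorithm.** `UCB-TSN` estimates by sample means from $T_1\ge M$ round-robin pulls. Take uniform sampling with all $L_S\ge2$ and no noise. Give one arm outcome $1$. In every other class, give $\lfloor L_S/2\rfloor$ assignments outcome $1/2$ and the rest outcome $0$.

The regret is then at least $T_1/8$. The error is at least half the mean absolute deviation of a binomial proportion with at most $2T_1/M$ trials and parameter in $[1/3,1/2]$. This is $\gtrsim\sqrt{M/T_1}$. So the product of `UCB-TSN` is $\gtrsim\sqrt M$ for every $T_1$. In case (b) of Theorem 3, `MM-TSN` is better by a factor of order $\sqrt N$.

## 6 Closed forms under uniform sampling

**Proposition 6.** Under uniform sampling,

$$\kappa_S(x,\ell)\asymp L_S\log\Big(1+L_S\wedge\frac1x\wedge\frac\ell{L_Sx^2}\Big),\qquad \kappa_S(\epsilon,1)\asymp L_S\log\Big(1+L_S\wedge\frac1{L_S\epsilon^2}\Big).\tag{2}$$

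If all classes have size $L$, then

$$\rho_T\asymp\sqrt{\frac{MT}N}+\min\Big\{\sqrt{MT},\ M\sqrt{L\log\big(e+\tfrac T{ML}\big)},\ ML\Big\}.\tag{3}$$

For equal classes, the cost of accuracy therefore has three regimes.

| Accuracy | Order of $H(\epsilon)$ |
|---|---|
| $\epsilon\ge L^{-1/2}$ | $M/\epsilon^2$ |
| $(NL)^{-1/2}\le\epsilon\le L^{-1/2}$ | between $ML$ and $ML\log(2N)$ |
| $\epsilon\le(NL\log 2N)^{-1/2}$ | $M/(N\epsilon^2)$ |

In the first regime the whole network is worth one unit, and in the last it is worth $N$ independent units.

## 7 Conclusion and future work

The missing mass of the sampling rule determines the estimation–regret frontier of `MAB-N` up to universal constants. We have not optimized these constants or the cost of computing $\kappa_S$. Theorem 2 covers every sampling rule, while the lower bound in (1) is proved only for uniform sampling. The minimax product for general rules is open, as is the frontier when the sampling rule may change during the experiment.

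# Supplementary Material

Appendices A and B prove Theorems 1 and 3. Appendix C analyzes the algorithm, Appendix D proves Proposition 6, and Appendix E contains the auxiliary Lemmas 10 and 11.

**Conventions.** Each arm has an infinite i.i.d. sequence of assignments and noises, and its $n$-th pull reveals the $n$-th *draw*. The history includes the learner's internal randomness. All hard instances have $Y_i(A)=y(A)$ for every $i$. They are noise-free unless called *Gaussian*, which means standard Gaussian noise and outcomes constant on each class. A learner can add noise to its own observations, so the lower bounds also hold when the noise is required to be standard Gaussian.

## A Proof of Theorem 1

Let $\lambda_S(s)=\sum_{A\in\mathbb A_S:\,p_A\le1/s}p_A$.

**Lemma 7 (Two priors).** Let $s>0$ and integers $1\le d\le h$ satisfy $s\lambda_S(s)\ge16h$. Let $a\in[1/4,3/4]$ and $\gamma=d/(2s)$. Then $\gamma\le1/32$, and there are two priors on the outcomes in $\mathbb A_S$, with values in $[a-\frac14,a+\frac14]$, under which $\mu_S=a$ and $\mu_S=a+\gamma$ respectively.

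Moreover, draw the outcomes of the other arms independently from any fixed prior, and let $P_0,P_1$ be the two resulting laws. If $E\subseteq\{\mathcal N_S\le s/32\}$ is determined by the history and $P_0(E)\ge3/4$, then $P_1(E)\ge\frac14e^{-2d^2/h}$.

*Proof.* Since $\lambda_S\le1$, we have $h\le s/16$ and $\gamma\le1/32$. From the assignments with $p_A\le1/s$, greedily form $8h$ disjoint bins $b$ of mass $p(b)\in[1/s,2/s)$. Set $y=a+z_b/(4sp(b))$ on bin $b$, and $y=a$ elsewhere. The signs $z_b\in\{\pm1\}$ are arranged uniformly at random. There are $4h$ plus signs under $P_0$ and $4h+d$ under $P_1$. This gives the stated means.

Among the first $\lfloor s/32\rfloor$ draws of $S$, the expected number that land in a bin is at most $h/2$. Let $G$ be the event that at most $2h$ do. Then $P_0(G)\ge3/4$, so $P_0(E\cap G)\ge1/2$.

Order the bins by first appearance among the draws. The ordered signs are again uniformly arranged, and they are independent of the drawn assignments. The event $E\cap G$ is a function of the first $2h$ ordered signs and of independent randomness with the same law under $P_0$ and $P_1$.

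Reveal these signs one at a time. If $u$ plus and $w$ minus signs remain under $P_0$, then $u,w\ge2h$. Under $P_1$ the counts are $u+d$ and $w-d$. The KL divergence of one step is at most its $\chi^2$ divergence,

$$\frac{d^2}{(u+d)(w-d)}\le\frac{d^2}{2h^2}.$$

The total is at most $d^2/h$. Data processing gives $\frac12\log(1/P_1(E\cap G))-\log2\le d^2/h$, which proves the claim. ∎

### A.1 Proof of part (i)

**Step 1: two basic bounds.** Give a uniformly random arm outcome $1$ and all others outcome $0$. The first $t$ pulls miss this arm with probability at least $1-t/M$. Summing over $t<M$ gives

$$\bar{\mathcal R}\ge(M-1)/2\ge M/4.\tag{4}$$

On Gaussian instances, $\bar r_t$ is a sufficient statistic and has variance $1/N$. Rescaling Lemma 11(a) gives $\bar{\mathcal R}\gtrsim\sqrt{MT/N}$.

If $2^{16}\bar{\mathcal R}>T$ we are done, because $J=0$ and $\kappa_S(1,1)\le4$ give $\rho_T\le6T$. Otherwise choose $J\ge0$ with

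$$2^{16}\bar{\mathcal R}\le T2^{-J}<2^{17}\bar{\mathcal R}.\tag{5}$$

Write $F_S=F_S(J)$. It remains to prove $\sum_SF_S\lesssim\bar{\mathcal R}$.

**Step 2: parameters for one arm.** Suppose $F_S\ge512$, with the maximum attained at $x=2^{-j}$ and $\ell=1+J-j$. Put $n=\kappa_S(x,\ell)-1$ and $g=nx$. Then $g\ge F_S/2\ge256$. By minimality of $\kappa_S$,

$$\sum_{A\in\mathbb A_S}np_Ae^{-np_A}\ge nx\,\phi_S(n,x)>\tfrac14(g\vee g^2/\ell).$$

Let $D=\sup_{0<s\le n}s\lambda_S(s)$. The left side equals

$$n\int_0^\infty e^{-u}\lambda_S(n/u)\,du\le D\int_0^\infty e^{-u}(u\vee1)\,du=(1+e^{-1})D.$$

Hence some $s\le n$ has $s\lambda_S(s)\ge\frac18(g\vee g^2/\ell)$.

Take $h=\lfloor s\lambda_S(s)/16\rfloor\ge(g\vee g^2/\ell)/256$ and $d=\lfloor g/256\rfloor\ge g/512$. Then $1\le d\le h$ and $e^{-2d^2/h}\ge2^{-\ell}$. Writing $s_S=s$ and $\gamma_S=d/(2s)$, we have

$$\gamma_S\ge2^{-10}x,\qquad\gamma_Ss_S\ge2^{-11}F_S.$$

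**Step 3: change of measure.** Let $S_0$ minimize $F_S$, and give it outcome $1/2$. Give outcome $0$ to the other arms with $F_S<512$. Independently give each remaining arm the first prior of Lemma 7, with $a=(1-\gamma_S)/2$. Call the resulting law $P_0$.

Fix one of these remaining arms $S$, and let $P_1$ use its second prior. Under $P_0$ its gap is $\gamma_S/2$. Under $P_1$ it is best by $\gamma_S/2$.

Let $E=\{\mathcal N_S\le(s_S/32)\wedge(T/2)\}$. If $P_0(E)\ge3/4$, Lemma 7 gives

$$\bar{\mathcal R}\ge\frac{\gamma_S}2\cdot\frac T2\cdot\frac{2^{-\ell}}4\ge2^{-14}Tx2^{-\ell}=2^{-15}T2^{-J},$$

contradicting (5). So $P_0(E^c)>1/4$.

If $s_S/32>T/2$, this gives $\bar{\mathcal R}\ge\gamma_ST/16\ge2^{-14}T2^{-J}$, again contradicting (5). Therefore $\mathbb E_0\mathcal N_S\ge s_S/128$. Summing the regret under $P_0$ yields

$$\bar{\mathcal R}\ge2^{-19}\sum_{S\ne S_0,\ F_S\ge512}F_S.$$

Since $\sum_SF_S\le2\sum_{S\ne S_0}F_S$, inequality (4) completes the proof. ∎

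### A.2 Proof of part (ii)

**Step 1: reward noise.** Take the Gaussian instance in which one arm has mean $1$ and the others have mean $0$. Raise an inferior arm $S$ to $\epsilon$. By Lemma 10(d), the two laws are at total variation distance at least $1/2$, and so $\mathbb E\mathcal N_S\ge1/(N\epsilon^2)$ on the first instance. Thus $\bar{\mathcal R}\ge(M-1)/(N\epsilon^2)$.

**Step 2: a prior for the sampling noise.** Put $k_S=\kappa_S(\epsilon,1)$. Let $S_0$ minimize $k_S$, and give it outcome $1$. Give outcome $0$ to the other arms with $k_S=1$. For each remaining arm put $n=k_S-1$, so that $\phi_S(n,\epsilon)>\frac14(1\vee n\epsilon)$. Choose its prior, independently of the other arms, as follows.

*Case 1: assignments with $p_A>1/n$ contribute more than $\frac18(1\vee n\epsilon)$ to $\phi_S(n,\epsilon)$.* Make each assignment a group. Give the groups independent uniform outcomes in $\{0,1/2\}$.

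Outside Case 1, we have $\lambda:=\lambda_S(n)>\frac18(\epsilon\vee n\epsilon^2)$.

*Case 2: $n\lambda<16$.* The assignments with $p_A\le1/n$ form one group, with a common uniform outcome in $\{0,1/2\}$. The others have outcome $0$.

*Case 3: $n\lambda\ge16$.* Use the first prior of Lemma 7 with $s=n$, $a=1/4$, $h=\lfloor n\lambda/16\rfloor$ and $d=\lfloor\sqrt h\rfloor$. Here $h\ge n^2\epsilon^2/256$, so $\gamma\ge\epsilon/64$.

Call the resulting law $P_0$, and put $\hat\mu_S=1+\hat\Delta^{S,S_0}$. We claim that

$$P_0(\mathcal N_S>n/32)\ge1/72.\tag{6}$$

**Step 3: Case 3.** If (6) fails, Markov's inequality shows that

$$E=\{\mathcal N_S\le n/32,\ |\hat\mu_S-1/4|<\epsilon/128\}$$

has $P_0(E)\ge3/4$. Lemma 7 gives $P_1(E)\ge e^{-2}/4$. Under $P_1$, however, the error on $E$ exceeds $\epsilon/128$. Markov's inequality then gives $P_1(E)\le2^{-9}$, a contradiction.

**Step 4: Cases 1 and 2.** Let $\Sigma$ be the sum of the squared masses of the groups missed by the first $\lfloor n/32\rfloor$ draws. We first show that $P_0(\Sigma\ge\epsilon^2/64)\ge1/36$.

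In Case 2 the single group has mass above $\epsilon/8$. It is missed with probability at least $1-n\lambda/32\ge1/2$.

In Case 1, let $I_A$ indicate that the first $n$ draws miss $A$, and put $X=\sum_A(1\wedge p_A/\epsilon)^2I_A$. For $p_A>1/n$ we have $1\wedge p_A/\epsilon\ge1/(1\vee n\epsilon)$, so $\mathbb EX\ge1/8$. Lemma 10(a) gives $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$. The Paley–Zygmund inequality gives $P_0(X\ge1/16)\ge1/36$. This suffices, since $\Sigma\ge\epsilon^2X$.

Now condition on the first $\lfloor n/32\rfloor$ draws and their outcomes, on all other arms, and on the learner's randomness. These determine whether $\mathcal N_S\le n/32$, and on that event they determine $\hat\mu_S$.

Conditionally, $\mu_S$ is a constant plus a Rademacher sum $Z$ of variance $v=\Sigma/16$. Since $\mathbb EZ^4\le3v^2$, Paley–Zygmund and symmetry give $P(|Z-w|\ge\sqrt v/2)\ge3/32$ for every real $w$. Therefore

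$$2^{-10}\ge P_0\big(|\hat\mu_S-\mu_S|\ge\epsilon/64\big)\ge\frac3{32}\Big(\frac1{36}-P_0(\mathcal N_S>n/32)\Big),$$

which implies (6).

**Step 5: conclusion.** Under $P_0$, every arm other than $S_0$ has gap at least $1/2$. So (6) gives $\bar{\mathcal R}\gtrsim\sum_{S\ne S_0}(k_S-1)$. Together with (4), the choice of $S_0$ and Step 1, this gives $T\ge\bar{\mathcal R}\gtrsim H(\epsilon)$.

Finally, compare two instances that differ only in $y(A)\in\{0,1\}$. With probability at least $(1-p_A)^T$ the two runs coincide. Lemma 10(d) gives $2\bar e\ge p_A(1-p_A)^T$ for every $A$, so $T\ge W(\epsilon)$. ∎

## B Proof of Theorem 3

**Upper bounds.** Theorem 4 and $\mathcal R_\nu\le T$ give $V_T\le4\sqrt T\epsilon^*(T/16)$ for every sampling rule. If the set defining $\epsilon^*$ is empty, use $\hat\Delta=0$. By Lemma 10(b), $H(\epsilon)+W(\epsilon)\le7M/\epsilon^2$. Hence $V_T\lesssim\sqrt M$.

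For the lower bounds, fix a design and put $V=\sup_\nu\sqrt{\mathcal R_\nu}e_\nu$.

**Step 1: every arm is tried.** Let $\nu$ have all means at most $1/2$, and let $q=P_\nu(\mathcal N_S=0)$. Replace the outcomes of $S$ by the constant $3/4$, or by the constant $1$. Runs that never pull $S$ are unchanged. So both new instances have regret at least $qT/4$, and one has error at least $q/8$.

If $q>1/8$, then $V\gtrsim\sqrt T$, which implies all the claimed lower bounds. We may therefore assume

$$P_\nu(\mathcal N_S=0)\le1/8\quad\text{whenever all means are at most }1/2.\tag{7}$$

**Step 2: the bound $\sqrt{M/N}$.** Consider Gaussian instances in which a fixed arm has mean $1/2$ and the others have means in $[0,1/4]$. By (7), the infimum $R_0$ of their regrets is at least $(M-1)/8$. Choose one with regret at most $2R_0$. On it, some inferior arm has $\mathbb E\mathcal N_S\le8R_0/(M-1)$.

Move this arm's mean by $\alpha=\frac1{32}\sqrt{(M-1)/(NR_0)}\le1/8$, staying in $[0,1/4]$. By Lemma 10(d), one of the two instances has error at least $\alpha/4$. Both have regret at least $R_0$. Hence $V\gtrsim\sqrt{M/N}$.

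Now assume uniform sampling, and put $k_S=\kappa_S(\epsilon,1)$. To prove (1), it suffices to show $V\gtrsim\sqrt T\epsilon$ whenever

$$H(\epsilon)+W(\epsilon)>(1+C_1+C_2)T,$$

where $C_1$ and then $C_2$ are large universal integers. Step 2 covers the case $M/(N\epsilon^2)>T$. Steps 3 and 4 cover the rest.

**Step 3: the case $\sum_Sk_S>C_1T$.** Put

$$g_S=L_S\wedge\frac1{L_S\epsilon^2},\qquad t_S=\frac18L_S\log(1+g_S).$$

By (2), $t_S\asymp k_S$. Let $S_0$ minimize $t_S$. Let $G$ consist of the other arms with $L_S\ge L_0$, a large universal constant. Since $M\le T$, taking $C_1$ large gives $t:=\sum_{S\in G}t_S\ge8T$. Put $w_S=t_S/t$ and $\mathcal N=\sum_{S\in G}\mathcal N_S$.

*The prior.* Give $S_0$ outcome $1/2$, and give outcome $0$ to the other arms outside $G$. For $S\in G$, draw $\theta_S$ uniformly from $[0,1]$ and let the values $4y(A)$ be independent Bernoulli$(\theta_S)$. Arms are independent.

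Put $\hat\mu_S=1/2+\hat\Delta^{S,S_0}$. On each instance, $\mathbb E_\nu\mathcal N\le4\mathcal R_\nu$. Hölder's inequality therefore gives

$$\mathbb E_\nu\big[(\mathcal N|\hat\mu_S-\mu_S|^2)^{1/3}\big]\le(4V^2)^{1/3}.\tag{8}$$

*A likely event.* Fix $S\in G$, and drop the subscript on $L$ and $g$. At time $T$, let $k$ be the number of distinct assignments seen in $\mathbb A_S$. Let $u=L-k$, and let $\bar\theta$ be the posterior mean of $\theta_S$. Let $\Omega_S$ be the event

$$1\le\mathcal N_S\le8w_S\mathcal N,\qquad u\ge\tfrac12L(1+g)^{-1/4},\qquad\tfrac1{32}<\bar\theta<\tfrac{31}{32}.$$

Then $\sum_{S\in G}w_SP(\Omega_S)\ge1/2$, by the following four estimates.

- By (7), $P(\mathcal N_S=0)\le1/8$.
- On every run, $\sum_{S\in G}w_S\mathbf 1\{\mathcal N_S>8w_S\mathcal N\}\le1/8$.
- The number of assignments missed by the first $\lfloor t_S\rfloor$ draws has mean at least $Le^{-2t_S/L}=L(1+g)^{-1/4}$. By Lemma 10(a), its variance is at most its mean. For large $L_0$, it falls below half its mean with probability at most $1/8$. It is at most $u$ when $\mathcal N_S\le8w_S\mathcal N$, because $8w_S\mathcal N\le t_S$.
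- If $q=P(\bar\theta\le1/32)$, then $q^2/2\le\mathbb E[\theta_S\mathbf 1\{\bar\theta\le1/32\}]\le q/32$. So $q\le1/16$. The upper tail is symmetric.

*Posterior spread.* Condition on a history in $\Omega_S$. The posterior of $\theta_S$ is a log-concave Beta law with variance $\bar\theta(1-\bar\theta)/(k+3)\ge1/(144k)$. By Lemma 11(b), its density is at most $12\sqrt k$.

Let $Y$ count the unseen assignments with outcome $1/4$. Since $\int_0^1\binom uj\theta^j(1-\theta)^{u-j}d\theta=1/(u+1)$, every value of $Y$ has posterior probability at most $12\sqrt k/u$.

Put $z=u/(96\sqrt k)$. Since $g,k\le L$, we have $z\ge1/2$ for large $L_0$. An interval of length $2z$ contains at most $4z$ integers, so it contains $Y$ with probability at most $1/2$. Also, $\mu_S$ is a known quantity plus $Y/(4L)$. Hence, with posterior probability at least $1/2$,

$$|\hat\mu_S-\mu_S|\ge\frac u{384L\sqrt k}.$$

On $\Omega_S$ we have $\mathcal N/k\ge t/(8t_S)$. Using $\log(1+g)\le g/\sqrt{1+g}$, we also have

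$$(u/L)^2\ge\frac1{4\sqrt{1+g}}\ge\frac{\log(1+g)}{4g}\ge2t_S\epsilon^2.$$

So $\mathcal N|\hat\mu_S-\mu_S|^2\gtrsim T\epsilon^2$ with probability at least $P(\Omega_S)/2$. Averaging (8) over the prior and the weights $w_S$ gives $V\gtrsim\sqrt T\epsilon$.

**Step 4: the case $\sum_Sk_S\le C_1T$ and $W(\epsilon)>C_2T$.** Some class has size $L\ge2$ with $\epsilon<L^{-1}(1-1/L)^{C_2T}$. Then $\epsilon<1/L$, and (2) gives $T\gtrsim L\log L$. For large $C_2$,

$$\sqrt T\epsilon\le L^{-1}(1-1/L)^T\cdot\sqrt L\,e^{-(C_2-2)T/L}\le L^{-1}(1-1/L)^T.$$

Give another arm outcome $1/2$. Set all remaining outcomes to $0$, except for one value $y(A)\in\{0,1/4\}$ in this class. By (7), both instances have regret at least $1/8$. By Lemma 10(d), one has error at least $(8L)^{-1}(1-1/L)^T$. This proves (1).

**Step 5: parts (a) and (b).** For (a), take $\epsilon^2=M/(C_3T)$ and assume $L_S\ge C_3T/M$. Then (2) gives $H(\epsilon)\gtrsim C_3T$. For large $C_3$, (1) and the monotonicity of $H$ give $V_T\gtrsim\sqrt M$.

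For (b), put $\bar L=\sum_SL_S$ and $\epsilon^2=32M/(NT)$. We have $W(\epsilon)\le1+\max_SL_S\log(1\vee\frac1{L_S\epsilon})$. By (2) and Jensen's inequality,

$$\sum_Sk_S+W(\epsilon)\lesssim\sum_SL_S\log\Big(1+\frac1{L_S\epsilon^2}\Big)\le\bar L\log\Big(1+\frac{NT}{\bar L}\Big).$$

So the left side is at most $T/32$ when $T\ge C\bar L\log(2N)$. Then $\epsilon^*(T/16)\le\epsilon$, and $V_T\lesssim\sqrt{M/N}$. ∎

## C Proofs of the theorems in Section 5

**Lemma 8.** In either phase, the output of `Correct`$(S,m)$ satisfies $\hat\mu-\mu_S=Z_1+Z_2$, where:

(a) given the assignments used, $Z_1$ is centered and sub-Gaussian with variance proxy $(\|\hat p-p\|_2^2+1/m)/N$;

(b) $\mathbb E\|\hat p-p\|_2^2\le1/m$ and $\mathbb EZ_1^2\le2/(Nm)$;

(c) $-Z_2\le U$ and $\mathbb E[|Z_2|\mid U]\le2U\wedge\sqrt{U/m}$;

(d) $P(-Z_2>w\mid U)\le e^{-mw^2/(2U)}$ for $w>0$.

*Proof.* Let $\xi_A=\hat y(A)-y(A)$ for seen $A$, and let $\bar\eta_t=\bar r_t-y(A_t)$. The decomposition holds with

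$$Z_1=\sum_{A\text{ seen}}(p_A-\hat p_A)\xi_A+\frac1m\sum_t\bar\eta_t,\qquad Z_2=\sum_{A\text{ unseen}}(\hat p_A-p_A)y(A).$$

The choices in phase (i) depend only on assignments. A level of phase (ii) uses a fixed block of draws. So, given the assignments, the noise terms in $Z_1$ are independent with proxy $1/N$. This proves (a), and (b) follows from $\operatorname{Var}\hat p_A\le p_A/m$.

Given the unseen set, $Z_2$ is a centered average of $m$ i.i.d. nonnegative variables. Their first and second moments are at most $U$. This gives (c). Part (d) is the Chernoff bound with $e^{-u}\le1-u+u^2/2$ for $u\ge0$. ∎

### C.1 Proof of Theorem 4

Write $H=H(\epsilon)$ and $W=W(\epsilon)$. For $A\in\mathbb A_S$, write $k_A=k_S$.

**Length.** Steps 1 and 3 use at most $4H\le T/4$ rounds, so the phase ends in time.

If $k_S\epsilon\le1$, then $\phi_S(k_S,\epsilon)\le1/4$. A critical $A$ thus has $1-k_Ap_A\le(1-p_A)^{k_A}\le1/4$, so $1/p_A\le4k_A/3$. Summing within each class gives

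$$\sum_{A\text{ critical}}\frac{(1-p_A)^{k_A}}{p_A}\le\frac H3.\tag{9}$$

Given the past, the time that step 2 spends on a target $B$ is either zero or geometric with parameter $p_B$. It is zero if $B$ was seen in step 1. By (9), step 2 has expected length at most $H/3$.

**Missed critical assignments.** Fix a critical $A$ with $p_A<1$, and define $\beta$ by $e^{-2\beta}=1-p_A$. Let $\tau_A$ be the time that step 2, without its cap, needs to get past $A$ on the list.

If $p_A\le p_B<1$, then $e^\beta\le(1-p_B)^{-1/2}$. A geometric variable $G_B$ with parameter $p_B$ therefore satisfies

$$\mathbb Ee^{\beta G_B}-1=\frac{e^\beta-1}{1-(1-p_B)e^\beta}\le\frac{2\beta}{p_B\sqrt{1-p_B}}=:a_B.$$

Let $I_B$ indicate that step 1 misses $B$. Assignments with $p_B=1$ are never missed, and we omit them. Take products over the list up to $A$. Expanding, and using Lemma 10(a), independence across arms and (9), we get

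$$\mathbb Ee^{\beta\tau_A}\le\mathbb E\prod_B(1+a_BI_B)\le\prod_B\big(1+a_B(1-p_B)^{2k_B}\big)\le e^{\beta H}.$$

Hence $P(\tau_A>T/2)\le e^{-\beta T/4}\le(1-p_A)^{2W}$. Step 1 alone misses $A$ with probability $(1-p_A)^{2k_A}$. Taking the geometric mean of these bounds gives

$$p_A\,P(A\text{ unseen after step 2})\le p_A(1-p_A)^{W+k_A}\le\epsilon(1-p_A)^{k_A}.$$

**Error.** If $k_S\epsilon\le1$, add the contribution of the noncritical assignments to get $\mathbb EU\le\epsilon\phi_S(k_S,\epsilon)\le\epsilon/4$. If $k_S\epsilon>1$, Lemma 10(c) gives $\mathbb EU\le k_S\epsilon^2/4$.

In both cases Lemma 8 gives $\mathbb E|Z_2|\le\epsilon/2$ and $\mathbb E|Z_1|\le\sqrt2\epsilon$. Thus $\mathbb E|\hat\mu_S-\mu_S|\le2\epsilon$ for every $S$, and $\bar e\le4\epsilon$. ∎

### C.2 Proof of Theorem 5

**Lemma 9.** The index $B$ produced by a level with parameters $(x,\ell)$ satisfies

$$\mathbb E(\mu_S-B)_+\le16xe^{-\ell},\qquad P(B>\mu_S+64x)\le3/8.$$

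*Proof.* Put $v=x\vee(kx^2/\ell)$. When both tests pass, $Z_1$ has proxy at most $17x^2/\ell$, and either $U\le x$ or $U\le mx^2/\ell$. For $s\ge1$, apply Lemma 8 with thresholds $6sx$ for $-Z_1$ and $2sx$ for $-Z_2$. This gives

$$P(\mu_S-\hat\mu>8sx,\ \text{both tests pass})\le2e^{-\ell s^2}.$$

Integrating over $s\ge1$ proves the first claim.

Next, $P(U>v)\le1/4$. If $kx>\ell$, this follows from Lemma 10(c) and Markov's inequality. If $kx\le\ell$, then $U>x$ forces $\sum_{A\text{ unseen}}(1\wedge p_A/x)\ge1$. This has probability at most $\phi_S(k,x)\le1/4$.

The second test fails with probability at most $1/16$. Finally, Lemma 8 gives

$$\mathbb E\big[|\hat\mu-\mu_S|\mathbf 1\{U\le v\}\big]\le(\sqrt2+2)x,$$

so $P(\hat\mu>\mu_S+56x,\ U\le v)\le1/16$. The three probabilities sum to $3/8$. ∎

*Proof of Theorem 5.* Let $r=2^{-J}$. Each level uses a deterministic number $c_{S,j}$ of fresh draws. So the indices $B_{S,j}$ can be defined in advance for all levels, and they are independent.

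Put $G_S=4F_S(J)+1/(Nr)$. We have

$$c_{S,j}\le4\kappa_S(x_j,\ell_j)+\frac{\ell_j}{Nx_j^2}\le2^jG_S.$$

For $j\le J$, the second inequality uses the definition of $F_S$ and $\ell_j\le2^{J-j}$. For $j>J$, it uses Lemma 10(b) and $\ell_j\le2^{j-J}$.

Let $S^*$ be a best arm, and put $Z=\sup_j(\mu^*-B_{S^*,j})_+$. Lemma 9 gives

$$\mathbb EZ\le16\sum_jx_je^{-\ell_j}\le\frac{16r}e\Big(\sum_{i\ge0}(2/e)^i+\sum_{i\ge1}e^{-i}\Big)\le32r.$$

Pulls of arms with $\Delta_S\le128r\vee2Z$ therefore cost at most $192rT$ in expectation.

Now let $\Delta_S>128r$, and let $j_S$ be the least $j$ with $128x_j<\Delta_S$. Then $1\le j_S\le J$ and $\Delta_S\le256\cdot2^{-j_S}$.

On the event $\{2Z<\Delta_S\}$, arm $S$ starts level $j$ only if $B_{S,i}\ge\mu^*-Z>\mu_S+\Delta_S/2$ for all $i<j$. By Lemma 9 and independence, this has probability at most $(3/8)^{(j-j_S)_+}$. The expected regret from $S$ on this event is at most

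$$\Delta_SG_S\sum_j2^j(3/8)^{(j-j_S)_+}\le1280\,G_S.$$

The total regret is thus $\lesssim T2^{-J}+2^JM/N+\sum_SF_S(J)$, the expression that $J$ minimizes.

Given any $J_1\ge0$, evaluate this expression at $J_1\wedge\lfloor\log_2\sqrt{NT/M}\rfloor$. Since $F_S$ is nondecreasing, the value is at most $3\sqrt{MT/N}+T2^{-J_1}+\sum_SF_S(J_1)$. The minimum is therefore at most $3\rho_T$. ∎

## D Proof of Proposition 6

**Proof of (2).** Write $L=L_S$. If $L=1$, then $\kappa_S=1$. Let $L\ge2$ and $b=L\wedge1/x$. Then $\phi_S(n,x)=be^{-\beta n/L}$ for some $\beta=\beta(L)\in[1,2]$.

The least $n$ with $\phi_S\le1/4$ is $\asymp L\log(1+b)$. The least $n$ with $\phi_S\le nx/(4\ell)$ is $\asymp L\log(1+b\ell/(Lx))$. Here we used that the root of $ze^z=a$ lies between $\frac12\log(1+a)$ and $\log(1+a)$. Both expressions are at least $\log2$, so rounding affects only constants.

Their minimum is the first formula in (2). When $\ell=1$, the term $1/x$ is the geometric mean of the other two and can be dropped.

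**Proof of (3).** Put $t=T/M$, $\Lambda=\log(e+t/L)$ and $g=\sqrt t\wedge\sqrt{L\Lambda}\wedge L$. We must show $\inf_J\{tr+F_S(J)\}\asymp g$, where $r=2^{-J}$.

*Upper bound.* By (2) and $\log(1+u)\le u\wedge\sqrt u$,

$$x\kappa_S(x,\ell)\lesssim L\wedge\sqrt{L\ell}\wedge\ell/x.$$

In $F_S(J)$ we have $x\ge r$ and $\ell=1+\log_2(x/r)$, so $\ell/x\le1/r$. Letting $r\to0$ gives the bound $L$. Taking $r\asymp t^{-1/2}$ gives the bound $\sqrt t$, which equals $g$ when $t\le L$.

When $t>L$, take $r\asymp\sqrt L/t$ and put $z=x\sqrt L$. Then $\ell\lesssim\Lambda+\log(1\vee z)$. If $\log z\le\Lambda$, then $\sqrt{L\ell}\lesssim\sqrt{L\Lambda}$. Otherwise $\ell/x\lesssim\sqrt L\log z/z\le\sqrt L$. This gives the bound $\sqrt{L\Lambda}$.

*Lower bound.* We may assume $tr<g/2$. Put $s=t\wedge L$, so that $g\le s$. Choose a dyadic $x\in(g/(2s),g/s]$.

Then $x/r>t/s\ge1$. So $x$ occurs in $F_S(J)$, with $\ell\ge1+\log_2(t/s)$. If $s=t$, then $g^2\le s$. If $s=L$, then $g^2\le L\Lambda\lesssim s\ell$. Either way, $\ell/x^2\gtrsim s$.

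By (2), $\kappa_S(x,\ell)\gtrsim s$. Hence $F_S(J)\gtrsim xs\gtrsim g$. ∎

## E Auxiliary Lemmas

**Lemma 10.**

(a) For $G\subseteq\mathbb A_S$, the probability that $n$ draws miss all of $G$ is at most $\prod_{A\in G}(1-p_A)^n$.

(b) $\kappa_S(x,\ell)$ is nonincreasing in $x$, nondecreasing in $\ell$, and at most $\lceil4\ell/x^2\rceil$. For integers $a\ge1$, $\kappa_S(x,a\ell)\le a\kappa_S(x,\ell)$.

(c) If $k=\kappa_S(x,\ell)$ and $kx>\ell$, the missing mass after $2k$ draws satisfies $\mathbb EU\le kx^2/(4\ell)$.

(d) If an ATE differs by $\alpha$ between $\nu$ and $\nu'$, then $e_\nu+e_{\nu'}\ge\alpha(1-\mathrm{TV}(P_\nu,P_{\nu'}))$. If both instances are Gaussian and differ only on arm $S$, by $\alpha$, then $\mathrm{TV}^2\le N\alpha^2\,\mathbb E_\nu\mathcal N_S/4$.

*Proof.* Part (a) follows from $1-\sum_Gp_A\le\prod_G(1-p_A)$.

Part (b) follows from the definition, since $\phi_S(n,x)$ is nonincreasing in both arguments and is at most $1/x$.

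For (c), note that $p_A(1-p_A)^k\le p_A\wedge(1/k)\le p_A\wedge x$. Hence $\mathbb EU\le x\phi_S(k,x)\le kx^2/(4\ell)$.

For (d), integrate the triangle inequality against the minimum of the two laws. In the Gaussian case, the chain rule gives $\mathrm{KL}=N\alpha^2\,\mathbb E_\nu\mathcal N_S/2$, and Pinsker's inequality finishes the proof. ∎

**Lemma 11 (Published results).**

(a) (Lattimore and Szepesvári, 2020, Theorem 15.2.) Let $M\ge2$ and $T\ge M-1$. For every policy there is an $M$-armed unit-variance Gaussian bandit, with means in $[0,1]$, on which its regret is at least $\frac1{27}\sqrt{(M-1)T}$.

(b) (Lovász and Vempala, 2007, Lemma 5.5(a), after rescaling.) A log-concave density on $\mathbb R$ with variance $v$ is bounded above by $v^{-1/2}$.
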